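# FULL CONVERGENCE OF THE STEEPEST DESCENT METHOD UNDER NEARLY CUBIC DECREASE TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical proofs of full convergence of steepest descent for a continuously differentiable convex function with a minimizer use a decrease which is at least quadratic in the length $t$ of the step. We study a backtracking search which demands only a decrease $\rho(t)$, where $\rho(t)/t^2$ is positive and nondecreasing. We assume no Lipschitz condition, no bounded level set and no upper bound on the stepsizes. In $\mathbf R^n$, the whole sequence converges to a minimizer if $\rho(t)=t^3\log^\gamma(1/t)$ near zero with $\gamma>1-1/(2n^2)$. For $n\ge3$ it can fail to converge if $0\le\gamma<1-2/n$. In the plane the exact condition is $\liminf_{t\to0}\rho(t)/t^3>0$. For weak convergence in an infinite dimensional Hilbert space it is $\int_0^1t^2\rho(t)^{-1}dt<\infty$. The counterexamples use trial stepsizes which vary within a factor of two.

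Keywords: Convex programming, steepest descent method, sufficient decrease, nested convex bodies.

## §1 Introduction

The steepest descent method minimizes a differentiable function $f$ through the iteration $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$. An inexact line search accepts a stepsize once $f$ has decreased enough. We ask how little decrease can be demanded if the whole sequence is to converge.

Burachik, Graña Drummond, Iusem and Svaiter [4] proved full convergence for convex and pseudoconvex functions with a minimizer, under a backtracking rule which needs neither bounded level sets nor a Lipschitz gradient. Kiwiel and Murty [7] extended the analysis to quasiconvex functions, and Iusem [6] to projected gradients. These proofs rest on a decrease of at least $\alpha\|x^{k+1}-x^k\|^2$. It makes the steps square summable, and hence the sequence quasi-Fejér convergent. For more restrictive stepsize rules, Böhm and Daniilidis [2] obtained finite length of the sequence. Some restriction is unavoidable, since Bolte and Pauwels [3] constructed a smooth convex function for which exact line searches give a nonconvergent sequence.

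We replace the quadratic decrease by $\rho(\|x^{k+1}-x^k\|)$, with $\rho(t)/t^2$ positive and nondecreasing. The choice $\rho(t)=\alpha t^3$ is familiar from the complexity analysis of second order methods [1], [9]. For continuously differentiable $f$ with a minimizer, we prove the following.

| Setting | The sequence always converges if | It can fail to converge if |
|---|---|---|
| $f$ convex on $\mathbf R^2$ | $\liminf_{t\to0}\rho(t)/t^3>0$ | this limit is zero |
| $f$ convex on $\mathbf R^n$, $n\ge3$, and $\rho(t)=t^3\log^\gamma(1/t)$ near $0$ | $\gamma>1-1/(2n^2)$ | $0\le\gamma<1-2/n$ |
| $f$ convex on an infinite dimensional Hilbert space, weak topology | $\int_0^1t^2\rho(t)^{-1}dt<\infty$ | the integral diverges |
| $f$ pseudoconvex on $\mathbf R^n$, $n\ge2$ | $\int_0^1t^2\rho(t)^{-1}dt<\infty$ | the integral diverges |

As in [4], the first trial stepsize of the search is not prescribed, and the counterexamples vary it from one iteration to the next. For convex $f$ and $\rho(t)=\alpha t^\beta$, $\beta\ge2$, the answer is complete. Convergence is guaranteed exactly for $\beta\le3$ in the plane, and exactly for $\beta<3$ in higher dimensions.

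The sufficiency of the integral condition follows from a refinement of the quasi-Fejér argument. The main results are the first two rows, which go beyond that condition. By the last two rows, no argument which is independent of the dimension, or which applies to pseudoconvex functions, can prove them. Our proof bounds the total motion parallel to the solution set by means of a counting result for nested convex bodies. To our knowledge, these decrease thresholds have not appeared in the literature.

## §2 The Algorithm

Let $\mathcal H$ be a real Hilbert space, usually $\mathbf R^n$. Let $f:\mathcal H\to\mathbf R$ be continuously Fréchet differentiable, with a nonempty set $S$ of minimizers and minimum value $f^*$. Fix $\delta>0$ and put

$$\rho(t)=t^2\chi(t),\qquad \chi:(0,\infty)\to(0,\infty)\ \text{nondecreasing}.$$

**Algorithm C.** Take $x^0\in\mathcal H$. Given $x^k$, let $g^k=\nabla f(x^k)$, and stop if $g^k=0$. Otherwise choose any trial stepsize $\lambda\ge\delta$ and halve it until

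$$f(x^k-\lambda g^k)\le f(x^k)-\rho(\lambda\|g^k\|).\tag{1}$$

Call the accepted value $\lambda_k$ and set $x^{k+1}=x^k-\lambda_kg^k$.

We consider only infinite sequences, and write $t_k=\|x^{k+1}-x^k\|$ and $\Delta_k=f(x^k)-f^*>0$. Then (1) reads

$$\rho(t_k)\le\Delta_k-\Delta_{k+1}.\tag{2}$$

Our analysis uses only (2) and the following property, verified in §4.

(P) If $\{x^k\}$ converges in norm to a nonstationary point, then $\lambda_k$ does not tend to zero.

Algorithms A and B of [4] satisfy (2) with constant $\chi$, by [4, Proposition 4]. They satisfy (P) by the definition of A and by [4, Propositions 1 and 3]. Thus the analysis below covers the main theorem of [4].

## §3 Preliminary Results

The first result is [4, Theorem 1] in $\mathbf R^n$; see [5] for Hilbert spaces.

**Theorem 1.** *Suppose that $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\varepsilon_k$ for all $k$ and all $z$ in a nonempty set $S$, where $\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$. If every weak cluster point of $\{x^k\}$ lies in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

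Recall that pseudoconvex functions are quasiconvex, and that their stationary points are minimizers. The next estimate is a standard device for normalized gradient steps; compare [8, §3.2].

**Proposition 1.** *If $f$ is quasiconvex, $r\ge0$ and $f(z+rg^k/\|g^k\|)\le f(x^k)$, then*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+t_k^2-2rt_k.$$

**Proof:** Quasiconvexity gives $\langle g^k,z+rg^k/\|g^k\|-x^k\rangle\le0$, that is, $\langle g^k,x^k-z\rangle\ge r\|g^k\|$. Now expand $\|x^k-\lambda_kg^k-z\|^2$. ∎

The rest of this section concerns convex bodies in $\mathbf R^m$. We write $\mathbf B$ for the closed unit ball, $P_F$ for the orthogonal projection onto a subspace $F$, and $\sigma_K(\tau)=\max_{y\in K}\langle\tau,y\rangle$. We use two classical facts [10].

- (John) For a compact convex set $A=-A$ there is a matrix $G\succeq0$ with $\langle Ge,e\rangle\le\sigma_A(e)^2\le m\langle Ge,e\rangle$ for all $e$.
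- (Minkowski–Radon) If $z$ is the centroid of a convex body $K$, then

$$K-K\subset(m+1)(K-z).\tag{3}$$

**Proposition 2.** *Let $K\subset K'$ be convex bodies in $\mathbf R^m$.*

*i) If $0<\varepsilon\le1$ and $K'\not\subset K+\varepsilon(K-K)$, then $\operatorname{vol}K'\ge(1+(\varepsilon/2)^m)\operatorname{vol}K$.*

*ii) If $K=-K$, then $K'\subset2^{m+1}(\operatorname{vol}K'/\operatorname{vol}K)\,K$.*

**Proof:** i) Take $y\in K'$ outside $K+\varepsilon(K-K)$. The set $y+\frac{\varepsilon}{1+\varepsilon}(K-y)$ lies in $K'$ and misses $K$.

ii) Let $y\in K'$ have norm $t>0$ in the norm with unit ball $K$. The sets $(K+sy)/2$, with $s=0,2/t,4/t,\dots$ and $s\le1$, lie in $K'$ and have disjoint interiors. There are at least $t/2$ of them. ∎

**Proposition 3.** *Let $G\succ0$ and $H_1,H_2,\ldots\succeq0$ be symmetric $m\times m$ matrices with $H_{r+1}\succeq\Lambda^2H_r$, where $\Lambda>1$. For all but at most $m^2$ indices $r$, each vector $e$ of an orthonormal eigenbasis of $G+H_r$ satisfies*

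$$\min\{\langle Ge,e\rangle,\langle H_re,e\rangle\}\le\frac{4m}{\Lambda}\langle(G+H_r)e,e\rangle.$$

**Proof:** Write $\widehat T=T\otimes I+I\otimes T$. When $r$ increases by one, each of the $m^2$ ordered eigenvalues $\nu$ of $\widehat G^{-1/2}\widehat H_r\widehat G^{-1/2}$ becomes at least $\Lambda^2$ times its previous value. So for all but $m^2$ indices, none of them lies in $(1/\Lambda,\Lambda)$.

Fix such an index, and put $T=G+H_r$ and $X=\widehat T^{-1/2}\widehat G\,\widehat T^{-1/2}$. The eigenvalues of $X-X^2$ are the numbers $\nu/(1+\nu)^2$, which are at most $1/\Lambda$.

Work in an orthonormal basis with $Te_i=\mu_ie_i$, and let $L=T^{-1/2}GT^{-1/2}$. Direct computation gives

$$X(e_i\otimes e_i)=\sum_kL_{ik}\sqrt{\frac{\mu_k}{2(\mu_i+\mu_k)}}\,(e_k\otimes e_i+e_i\otimes e_k).$$

Summing the diagonal entries of $X-X^2$ at the vectors $e_i\otimes e_i$, we get

$$\frac m\Lambda\ge\sum_i(L_{ii}-L_{ii}^2)-\sum_{i\ne k}\frac{\mu_kL_{ik}^2}{\mu_i+\mu_k}=\sum_i(L_{ii}-L_{ii}^2)-\frac12\sum_{i\ne k}L_{ik}^2.$$

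Since $L^2\preceq L$, we have $\sum_{i\ne k}L_{ik}^2\le\sum_i(L_{ii}-L_{ii}^2)$. Hence $\sum_iL_{ii}(1-L_{ii})\le2m/\Lambda$. It follows that $\min\{L_{ii},1-L_{ii}\}\le4m/\Lambda$, which is the claim. ∎

The next result is the main tool. It says that, in an increasing sequence of bodies, a later body usually fits almost inside an earlier one after some long directions have been projected out. The projection must be orthogonal for the application, and Proposition 3 provides this. Counting through changes of volume is an idea borrowed from cutting plane methods.

**Proposition 4.** *Let $\mathbf B\subset K_0\subset K_1\subset\cdots$ be convex bodies in $\mathbf R^m$ with $K_j\subset2^jD\mathbf B$. There are constants $h_0$ and $C$, depending only on $m$ and $D$, with the following property. Let $h\ge h_0$ and $J\ge h^{2(m+1)^2}$ be integers. For all but at most $CJ/h$ indices $j\in[0,J]$, there are an orthogonal projection $\Pi$ and a vector $c$ such that*

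$$\Pi K_{j+h}+h(I-\Pi)\mathbf B\subset c+(1+1/h)K_j,\tag{4}$$

$$\|c\|\le C2^{j-h},\qquad\Pi K_{j+h}\subset C2^{j-h}\mathbf B.\tag{5}$$

**Proof:** All implied constants depend only on $m$ and $D$. Put $A_j=K_j-K_j$, which contains $K_j$, and $M=\exp(h^4)$.

We have $\sum_{j\le J}\log(\operatorname{vol}A_{j+h}/\operatorname{vol}A_j)=O(hJ)$. By Proposition 2(ii), all but $O(J/h^2)$ indices therefore satisfy

$$A_{j+h}\subset2^{m+1}\exp(h^3)A_j.\tag{6}$$

Call $j$ *exceptional* if it satisfies (6) but admits no pair $\Pi,c$ as in the statement. Call an integer interval $[i,i']\subset[0,J]$ *$d$-stable* if some subspace $F$ of dimension $d$ satisfies

$$P_FK_{i'}\subset P_F(K_i+h^{-2}A_i).\tag{7}$$

Let $N_d$ be the largest number of exceptional indices in a $d$-stable interval. We shall prove

$$N_m\le2h,\qquad N_d\le2h+O(h^{2m+4})N_{d+1}\quad(d<m).\tag{8}$$

This suffices, because $[0,J]$ is $0$-stable and (8) gives $N_0=O(h^{2(m+1)^2-1})=O(J/h)$.

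Fix a $d$-stable interval $[i,i']$ with subspace $F$, and put $E_j=A_j\cap F^\perp$. For $j\in[i,i']$, (7) gives $P_FA_j\subset2P_FA_i$. Hence

$$\tfrac12(A_i+E_j)\subset A_j\subset2A_i+3E_j.\tag{9}$$

*Step 1: a sufficient condition.* Suppose that $j\in[i+h,i'-h]$ satisfies (6), and that an orthogonal projection $\Pi$ satisfies

$$\Pi E_j\subset O(M^{-1/2})A_j,\qquad(I-\Pi)A_i\subset O(M^{-1/2})A_j.\tag{10}$$

We show that $j$ is not exceptional. By (7), each $y\in K_{j+h}$ can be written as $y=a+u$, with $a\in K_i+h^{-2}A_i\subset2A_i$ and $u\in F^\perp\cap3A_{j+h}$. By (6), $u\in O(\exp(h^3))E_j$. For $w\in h\mathbf B\subset hA_i$ and $h_0$ large, (10) gives

$$\Pi y+(I-\Pi)w=a+\Pi u+(I-\Pi)(w-a)\in K_i+h^{-2}A_i+2^{-h}A_j.\tag{11}$$

Let $z_i,z_j$ be the centroids of $K_i,K_j$. By (3) and $(m+1)(h^{-2}+2^{-h})\le1/h$, inclusion (4) holds with $c=-(m+1)(h^{-2}z_i+2^{-h}z_j)$. Since $i\le j-h$, this formula and (11) with $w=0$ give (5).

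If $d=m$, then $E_j=\{0\}$ and $\Pi=I$ satisfies (10). This proves $N_m\le2h$. From now on $d<m$.

*Step 2: rounds.* Divide $[i,i']$ into consecutive *rounds*. A round which starts at $l$ ends just before the first index $j$ with $E_j\supset ME_l$, or at $i'$ if there is no such index.

For a round $[l,l']$ we have $E_{l'}\not\supset ME_l$. So some $\varphi\in F^\perp$ satisfies $\sigma_{E_{l'}}(\varphi)<M\sigma_{E_l}(\varphi)$. With $F'=F\oplus\mathbf R\varphi$, this gives $P_{F'}E_{l'}\subset MP_{F'}E_l$. By (9), $P_{F'}A_{l'}\subset5MP_{F'}A_l$. By (3), the logarithm of the volume of $P_{F'}K_j$ in $F'$ thus increases by $O(h^4)$ during the round.

Split the round greedily into intervals which satisfy (7) with $F'$ in place of $F$. By Proposition 2(i) there are $O(h^{2m+4})$ of them. Hence each round contains $O(h^{2m+4})N_{d+1}$ exceptional indices.

*Step 3: few rounds matter.* To prove (8), it remains to show that at most $2m^2$ rounds contain an exceptional index in $[i+h,i'-h]$. Suppose otherwise. Taking every second such round, we obtain exceptional indices $j_1<\dots<j_{m^2+1}$ in that range with $E_{j_{r+1}}\supset ME_{j_r}$.

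Let $G$ and $H_r$ be John matrices of $A_i$ and $E_{j_r}$. Then $G\succ0$ and $H_{r+1}\succeq(M^2/m)H_r$. So the conclusion of Proposition 3 holds for some $r$, with $\Lambda=M/\sqrt m$. Put $j=j_r$ and $\varepsilon=4m/\Lambda$, and let $e$ range over an orthonormal eigenbasis of $G+H_r$, with eigenvalues $\mu_e$.

By (9), the norm with unit ball $A_j$ is equivalent to $(\sum_e\langle\cdot,e\rangle^2/\mu_e)^{1/2}$, with constants depending only on $m$. Let $\Pi$ project onto the span of those $e$ with $\langle H_re,e\rangle\le\varepsilon\mu_e$. For these $e$ and $u\in E_j$, we have $\langle u,e\rangle^2\le m\varepsilon\mu_e$. For the other $e$ and $a\in A_i$, Proposition 3 gives $\langle a,e\rangle^2\le m\varepsilon\mu_e$.

This proves (10). By Step 1, $j$ is not exceptional, a contradiction. ∎

## §4 Analysis of the backtracking procedure

**Proposition 5.** *i) Each search of Algorithm C is finite, $t_k\to0$, and (P) holds.*

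*ii) Let $f$ be quasiconvex, and suppose that $T=\{z:f(z)\le\lim_kf(x^k)\}$ has an interior point. Then $\{x^k\}$ converges in norm to a stationary point.*

*iii) If $f$ is pseudoconvex, then $\Delta_k\to0$.*

**Proof:** i) As $\lambda\to0$, the decrease of $f$ in (1) is $\lambda\|g^k\|^2+o(\lambda)$, while $\rho(\lambda\|g^k\|)=O(\lambda^2)$. So the search is finite. By (2), $\sum\rho(t_k)<\infty$, whence $t_k\to0$.

Suppose that $x^k\to\bar x$, $\nabla f(\bar x)\ne0$ and $\lambda_k\to0$. For large $k$ the stepsize $2\lambda_k$ was rejected. By the mean value theorem it decreases $f$ by $2\lambda_k(\|\nabla f(\bar x)\|^2+o(1))$, whereas (1) demands only $O(\lambda_k^2)$. This contradiction proves (P).

ii) Let $T$ contain the closed ball with center $z$ and radius $r>0$. Once $t_k\le r$, Proposition 1 gives $rt_k\le\|x^k-z\|^2-\|x^{k+1}-z\|^2$. Hence $\sum t_k<\infty$ and the sequence converges. If the limit were not stationary, $\lambda_k=t_k/\|g^k\|$ would tend to zero, contrary to (P).

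iii) If $\lim\Delta_k>0$, then $T$ has an interior point. By (ii) the sequence converges to a minimizer, a contradiction. ∎

## §5 Convergence Analysis

We first treat the range in which the quasi-Fejér argument still works.

**Proposition 6.** *If $f$ is quasiconvex and $\int_0^1dt/\chi(t)<\infty$, then $\sum t_k^2<\infty$.*

**Proof:** Take $z\in S$. Since $\nabla f(z)=0$, we have $f(z+w)\le f^*+\|w\|$ for small $w$. Consider $k$ so large that this applies when $\|w\|=t_k$.

If $t_k\le\Delta_k$, Proposition 1 with $r=t_k$ gives

$$t_k^2\le\|x^k-z\|^2-\|x^{k+1}-z\|^2.$$

If $t_k>\Delta_k$, then (2) gives $t_k^2\le\int_{\Delta_{k+1}}^{\Delta_k}ds/\chi(s)$, and Proposition 1 applies with $r=0$. In both cases

$$t_k^2\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+2\int_{\Delta_{k+1}}^{\Delta_k}\frac{ds}{\chi(s)}.$$

Now sum over $k$. ∎

For the next two propositions, let $f$ be convex on $\mathbf R^n$, with $1\le\dim S\le n-1$. Assume that $\rho(t)\ge\alpha t^3\log^\gamma(1/t)$ for small $t$, where $\alpha>0$ and $\gamma\ge0$.

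Normalize so that $f^*=0$ and $0$ lies in the relative interior of $S$. Let $V=\operatorname{span}S$ and $m=\dim V^\perp\le n-1$. Choose $b>0$ so that $S$ contains the ball of radius $b$ about $0$ in $V$. Write $x^k=(v_k,y_k)$ and $g^k=(p_k,q_k)$ in $V\times V^\perp$, and put

$$\tau_k=y_k-y_{k+1}=\lambda_kq_k,\qquad K(s)=\{y\in V^\perp:f(0,sy)\le s\},\qquad K_j=K(2^{1-j}).$$

Since $f(0,\cdot)$ is convex and vanishes only at $0$, each $K(s)$ is a convex body. As $s$ decreases, $K(s)$ grows and $sK(s)$ shrinks. After dividing $f$ and $\rho$ by a constant, we may assume $\mathbf B\subset K_0$. Then $\{K_j\}$ satisfies the hypotheses of Proposition 4.

By Proposition 5, after discarding finitely many terms we have $\Delta_k\le1/2$ and $t_k\le\min\{b/2,1/3\}$, and the lower bound on $\rho$ applies to every $t_k$.

For $j\ge1$, let $I_j$ be the set of consecutive indices with $2^{-j-1}<\Delta_k\le2^{-j}$. For $k\in I_j$ we have $\alpha t_k^3\le2^{-j}$, so $\log(1/t_k)$ is at least a fixed positive multiple of $j$. Hence (2) gives

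$$\sum_{k\in I_j}\frac{\|\tau_k\|^3}{\Delta_k}=O(j^{-\gamma}).\tag{12}$$

**Proposition 7.** *Put $Q_k=\|\tau_k\|^2-2\Delta_k\sigma_{K(2\Delta_k)}(\tau_k)$.*

*i) $\|x^{k+1}\|^2-\|x^k\|^2+\frac b2\|v_{k+1}-v_k\|\le Q_k$.*

*ii) If $k\in I_j$, $\|x^k\|\le R$, $\|x^{k+1}\|\le R$ and $2^h\ge4(b+R)/b$, then $y_k,y_{k+1}\in\Delta_kK_{j+h}$.*

**Proof:** i) Put $d_k=\langle g^k,x^k\rangle-\Delta_k$. Convexity gives $\langle g^k,x\rangle\le f(x)+d_k$ for all $x$. Take $x$ first in the ball of radius $b$ in $V$, and then in $\{0\}\times2\Delta_kK(2\Delta_k)$. We obtain

$$b\|p_k\|\le d_k,\qquad2\Delta_k\sigma_{K(2\Delta_k)}(q_k)\le2\Delta_k+d_k.$$

Insert these bounds in the identity

$$\|x^{k+1}\|^2-\|x^k\|^2=\|\tau_k\|^2-\lambda_k(2\Delta_k+d_k)+\lambda_k^2\|p_k\|^2-\lambda_kd_k,$$

and use $\lambda_k\|p_k\|=\|v_{k+1}-v_k\|\le b/2$.

ii) Let $\eta=b/(b+R)$, and let $(v,y)$ be $x^k$ or $x^{k+1}$. Then

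$$(0,\eta y)=\eta(v,y)+(1-\eta)(-bv/R,0),$$

and the last point lies in $S$. So $f(0,\eta y)\le\eta\Delta_k$, that is, $y\in\Delta_kK(\eta\Delta_k)$. Finally, $\eta\Delta_k\ge2^{1-j-h}$. ∎

**Proposition 8.** *Suppose that $m=1$, or that $\gamma>1-1/(2n^2)$. There is a constant $C$ such that, for every $N$,*

$$\sum_{k=0}^NQ_k\le CR_N,\qquad\text{where }R_N=\max\{1,\|x^0\|,\dots,\|x^{N+1}\|\}.$$

**Proof:** Write $R=R_N$ and $h_R=\lceil\log_2(4(b+R)/b)\rceil$. All sums over $k$ are restricted to $k\le N$, and implied constants do not depend on $N$. Note that $K(2\Delta_k)\supset K_j$ for $k\in I_j$.

*Case $m=1$.* Let $w_j$ be the length of the interval $K_j$, and let $c_k$ be the midpoint of $\Delta_kK(2\Delta_k)$. For $k\in I_j$,

$$Q_k\le|\tau_k|(|\tau_k|-\Delta_kw_j)-2c_k\tau_k.$$

If $0<a\le a'$ and $0\le t\le a'$, then $t(t-a)\le t^3(1/a-1/a')$. Proposition 7(ii) gives $|\tau_k|\le\Delta_kw_{j+h_R}$, so

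$$Q_k\le\frac{|\tau_k|^3}{\Delta_k}\Big(\frac1{w_j}-\frac1{w_{j+h_R}}\Big)-2c_k\tau_k.$$

By (12) and telescoping in $j$, the first terms add up to $O(h_R)$. The intervals $\Delta_kK(2\Delta_k)$ are nested and decreasing, so $\{c_k\}$ has bounded variation. Summation by parts gives $\sum c_k\tau_k=O(R)$, and the claim follows.

*Case $\gamma>1-1/(2n^2)$.* Since $\mathbf B\subset K_j$, we always have

$$Q_k\le\|\tau_k\|^2-2\Delta_k\|\tau_k\|\le\|\tau_k\|^3/\Delta_k.\tag{13}$$

Group the indices $j$ into blocks $(J/2,J]$, where $J$ is a power of two, and put $h=\lfloor J^{1/(2n^2)}\rfloor$. The blocks with $h<\max\{h_0,h_R\}$ contain $O(h_R^{2n^2})=O(R)$ indices $j$ in all. By (12) and (13), their contribution is at most $O(R)$.

In every other block, Proposition 4 applies. Let $j$ satisfy (4) and (5). Take $y,y'\in K_{j+h}$, and put

$$\tau=y-y',\qquad\Theta=\|\Pi y'\|^2-\|\Pi y\|^2+2\langle c,\tau\rangle.$$

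We have

$$\begin{aligned}
\|\Pi\tau\|^2&=2\langle\tau,\Pi y\rangle+\|\Pi y'\|^2-\|\Pi y\|^2,\\
\|(I-\Pi)\tau\|^2&\le2h\|(I-\Pi)\tau\|+\|\tau\|^3/h,\\
\langle\tau,\Pi y\rangle+h\|(I-\Pi)\tau\|&\le\langle c,\tau\rangle+(1+1/h)\sigma_{K_j}(\tau),
\end{aligned}$$

where the last line follows from (4). Together they give

$$\|\tau\|^2\le2(1+1/h)\sigma_{K_j}(\tau)+\Theta+\|\tau\|^3/h.$$

Add $2/h$ times the inequality $\|\tau\|^2\le\sigma_{K_j}(\tau)+\|\tau\|^3$ and divide by $1+2/h$. The result is

$$\|\tau\|^2-2\sigma_{K_j}(\tau)\le\frac h{h+2}\,\Theta+\frac3h\|\tau\|^3.$$

For $k\in I_j$, Proposition 7(ii) allows the choice $y=y_k/\Delta_k$, $y'=y_{k+1}/\Delta_k$. Thus

$$Q_k\le\frac h{h+2}\Big(\|\Pi y_{k+1}\|^2-\|\Pi y_k\|^2+2\Delta_k\langle c,\tau_k\rangle\Big)+\frac{3\|\tau_k\|^3}{h\Delta_k}.$$

Sum over $k\in I_j$. The quadratic terms telescope to $O(4^{-h})$, by (5). Since $\Delta_k$ is decreasing, summation by parts bounds the linear terms by $O(2^{-j}\|c\|R)=O(2^{-h}R)$. The cubic terms give $O(j^{-\gamma}/h)$, by (12).

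The remaining $O(J/h)$ indices of the block contribute at most $O(J^{-\gamma})$ each, by (12) and (13). So the whole block contributes at most

$$O\big(J^{1-\gamma}/h+RJ2^{-h}\big).$$

As $1-\gamma<1/(2n^2)$, these bounds add up to $O(R)$ over the powers of two. ∎

**Theorem 2.** *Let $f$ be convex and continuously differentiable, with a minimizer. The sequence generated by Algorithm C converges to a minimizer of $f$ in each of the following cases.*

*a) $\mathcal H=\mathbf R^n$, and $\rho(t)\ge\alpha t^3\log^\gamma(1/t)$ for small $t$, where $\alpha>0$ and $\gamma>1-1/(2n^2)$.*

*b) $\mathcal H=\mathbf R^2$, and $\liminf_{t\to0}\rho(t)/t^3>0$.*

*c) $\mathcal H$ is arbitrary, $\int_0^1t^2\rho(t)^{-1}dt<\infty$, and convergence is understood in the weak topology.*

*In case (c) it suffices that $f$ be pseudoconvex. If $f$ is only quasiconvex, the sequence in case (c) converges weakly to a stationary point.*

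**Proof:** In cases (a) and (b), $\Delta_k\to0$, so every cluster point lies in $S$. If $\dim S=n$, Proposition 5(ii) applies. If $S$ is a single point, the level sets of $f$ are bounded and the sequence converges to that point.

Otherwise Propositions 7 and 8 apply, with $m=1$ and $\gamma=0$ in case (b). They give

$$\|x^{N+1}\|^2+\frac b2\sum_{k=0}^N\|v_{k+1}-v_k\|\le\|x^0\|^2+CR_N$$

for every $N$. Since $R_N$ is nondecreasing, $R_N^2\le1+\|x^0\|^2+CR_N$. Hence the sequence is bounded, and then the same display shows that $\{v_k\}$ converges. All cluster points lie in $S\subset V$, so $y_k\to0$.

In case (c), let $f$ be quasiconvex. If $\lim\Delta_k>0$, apply Proposition 5(ii). If $\Delta_k\to0$, every weak cluster point lies in $S$, because the level sets are closed and convex. Proposition 1 with $r=0$ and Proposition 6 then allow us to apply Theorem 1 with $\varepsilon_k=t_k^2$. ∎

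## §6 Sharpness of the decrease conditions

All our counterexamples come from one construction. The iterates cross a narrowing valley whose walls are slightly tilted, and the tilt makes them drift along the valley. Producing nonconvergence from oscillations in nested level sets is an idea used in [3]. Here we must also control the decrease at each step.

Let $W$ be a Hilbert space. We call unit vectors $u_j\in W$ and positive numbers $c_j,\kappa_j,r_j$ $(j\ge0)$ *admissible* if $c_j$ is nonincreasing and tends to zero, and

$$c_i|\langle u_i,u_j\rangle|\le c_j-\kappa_j\ \ (i>j),\qquad r_j\le\min\{1,c_j\},\qquad r_{j+1}\le\frac{\kappa_jr_j}{200c_j}.\tag{14}$$

**Proposition 9.** *Take admissible data and numbers $n_j\ge2$ with $\sum n_jr_j^2\kappa_j/c_j=\infty$. There are a convex $C^1$ function $f\ge0$ on $\mathbf R\times W$, with $f(0)=0$, and a bounded sequence $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$ whose first coordinate does not converge. The indices form consecutive finite phases, and for $k$ in phase $j$:*

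*i) $0<\lambda_k\le2$, $t_k\le3r_j$, and $c_jr_j/4\le f(x^k)\le c_jr_j$;*

*ii) $f(x^k)-f(x^{k+1})\ge c_jr_j/(3n_j)$;*

*iii) $f(x^k-\lambda\nabla f(x^k))>f(x^k)$ for all $\lambda\ge2\lambda_k$.*

*If $c_j=r_j=2\kappa_j$ for all $j$, then $\nabla f$ can be taken Lipschitz continuous.*

**Proof:** *Step 1: the points.* Put $e_j=\kappa_jr_j/(20c_j)$, so that $e_j\le r_j/20$ and $r_{j+1}\le e_j/10$. Define

$$Y_j=\sum_{i\ge j}(r_i+e_i/4)u_i,\qquad Z_j=Y_j-r_ju_j=Y_{j+1}+(e_j/4)u_j.$$

Then $\|Y_j\|\le2r_j$ and $\|Z_j\|\le e_j/2$. Let $N_j\ge2$ be the largest even integer not exceeding $\min\{n_j,1/(6e_jr_j)\}$.

In phase $j$ we visit points $(v,Z_j+\xi_lu_j)$, where

$$\xi_l=(-1)^lr_j\Big(1-\frac l{2N_j}\Big)\quad(0\le l\le N_j),\qquad\xi_{N_j+1}=-\frac{e_j}4.$$

The point with $l=N_j+1$ has second coordinate $Y_{j+1}$ and is the first point of the next phase. At step $l$, we change $v$ by $s_je_j|\xi_l-\xi_{l+1}|$, for a sign $s_j$ to be chosen.

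The absolute change of $v$ during phase $j$ lies between $N_je_jr_j$ and $3N_je_jr_j\le1/2$. Since $N_je_jr_j\ge\frac12\min\{n_je_jr_j,1/6\}$, these changes have infinite sum. Start from $v=0$. Take $s_j=1$ until a phase ends with $v\ge1/2$, then $s_j=-1$ until a phase ends with $v\le-1/2$, and so on. Then $|v|\le1$ throughout, and $v$ does not converge.

*Step 2: a nonsmooth function.* Put

$$\ell_j^\pm(v,y)=c_j\big(\pm\langle u_j,y-Z_j\rangle-e_j(2+s_jv)\big),\qquad f_0=\sup_j\max\{0,\ell_j^+,\ell_j^-\}.$$

The function $f_0$ is convex and Lipschitz continuous, and $f_0(0)=0$.

Let $x=(v,Z_j+\xi u_j)$ with $|v|\le1$ and $r_j/2\le|\xi|\le r_j$, and let $\ell$ be the piece $\ell_j^\pm$ with the sign of $\xi$. We claim that $f_0(x')=\ell(x')$ whenever $\|x'-x\|\le e_j$.

Indeed, $\ell(x')\ge c_j(|\xi|-5e_j)>0$, and the piece with the opposite sign is negative. For $i>j$, (14) and $\kappa_j|\xi|\ge10c_je_j$ give

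$$\ell_i^\pm(x')\le(c_j-\kappa_j)|\xi|+2c_je_j\le\ell(x').$$

For $i<j$, the second coordinate of $x'$ has norm at most $2r_j\le e_i/5$. Hence $\ell_i^\pm(x')\le c_ie_i(\frac15+\frac12-\frac{19}{20})<0$. The claim follows.

*Step 3: smoothing.* Choose an increasing homeomorphism $a$ of $[0,\infty)$ with $a(e_j)\ge2c_j$ for all $j$. For instance, interpolate the values $a(e_j)=2c_j+e_j$ linearly. Define the infimal convolution

$$f(x)=\min_w\{f_0(x-w)+\Omega(w)\},\qquad\Omega(w)=\int_0^{\|w\|}a(s)\,ds.$$

The minimum is attained, $f$ is convex, and $0\le f\le f_0$. If $w$ attains it at $x$, then $f(x+d)-f(x)\le\Omega(w+d)-\Omega(w)$ for all $d$. So the convex function $f$ is Fréchet differentiable everywhere, and therefore $C^1$. If $c_j=r_j=2\kappa_j$, we may take $a(s)=80s$. Then $f$ is a Moreau envelope and has a Lipschitz gradient.

Let $w_j^\pm$ solve $\nabla\Omega(w_j^\pm)=\nabla\ell_j^\pm$. As $\|\nabla\ell_j^\pm\|\le2c_j$, we have $\|w_j^\pm\|\le e_j$. The number $\omega_j=\langle\nabla\ell_j^\pm,w_j^\pm\rangle-\Omega(w_j^\pm)$ does not depend on the sign and lies in $[0,2c_je_j]$.

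From $f_0\ge\ell_j^\pm$ we get $f\ge\ell_j^\pm-\omega_j$ everywhere. In particular,

$$f(v,Z_j+\xi u_j)\ge c_j\big(|\xi|-e_j(2+s_jv)\big)-\omega_j.\tag{15}$$

At the points of phase $j$, Step 2 and the choice $w=w_j^\pm$ show that equality holds. An affine minorant therefore touches $f$ there, and $\nabla f=c_j(-s_je_j,\operatorname{sign}(\xi_l)u_j)$. So the moves of Step 1 are gradient steps, with $\lambda_k=|\xi_l-\xi_{l+1}|/c_j$.

*Step 4: the estimates.* Item (i) follows from these formulas.

The quantity $s_jv$ increases during phase $j$. Hence a step with $l<N_j$ decreases $f$ by at least $c_jr_j/(2N_j)$. The last step decreases it by at least $c_jr_j/4-c_{j+1}r_{j+1}\ge c_jr_j/5$. This proves (ii).

A doubled step increases $|\xi|$ by $2|\xi_{l+1}|\ge e_j/2$, and increases $s_jv$ by at most $4e_jr_j\le1/5$. By (15), it increases $f$. Convexity then gives (iii). ∎

**Theorem 3.** *In each of the following cases there are a $C^1$ function with a minimizer and a bounded sequence, generated by Algorithm C with trial stepsizes in $[\delta,2\delta)$, which does not converge, even weakly.*

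*a) $\mathcal H=\mathbf R^n$, $n\ge3$, and $\rho(t)\le\alpha t^3\log^\gamma(1/t)$ for small $t$, where $0\le\gamma<1-2/n$.*

*b) $\mathcal H=\mathbf R^n$, $n\ge2$, and $\liminf_{t\to0}\rho(t)/t^3=0$.*

*c) $\mathcal H$ is infinite dimensional, and $\int_0^1t^2\rho(t)^{-1}dt=\infty$.*

*d) $\mathcal H=\mathbf R^n$, $n\ge2$, and $\int_0^1t^2\rho(t)^{-1}dt=\infty$.*

*The function is convex in cases (a)–(c) and pseudoconvex in case (d).*

**Proof:** In all cases $\chi(t)\to0$ as $t\to0$. Write $\mathcal H=\mathbf R\times W$. For (a)–(c), it suffices to find admissible data with

$$\sum_j\frac{\kappa_jr_j}{\chi(3r_j)}=\infty.\tag{16}$$

Indeed, put $n_j=c_j/(27r_j\chi(3r_j))$. Then $n_j\to\infty$, and Proposition 9 applies after finitely many indices are discarded. By (i) and (ii), its steps satisfy (1). Multiplying $f$ by a large constant preserves (1) and makes $\lambda_k\le\delta$. Take as trial stepsize the number $2^i\lambda_k$ in $[\delta,2\delta)$. By (iii), the search returns $\lambda_k$.

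a) Choose $\varepsilon\in(0,1)$ with $n(1-\gamma)/2>1+\varepsilon$. For each $l\ge1$, take a maximal family of unit vectors of $\mathbf R^{n-1}$ whose pairwise inner products have absolute value at most $1-1/l$. Comparing areas of spherical caps shows that its size is of order $l^{(n-2)/2}$. List the families one after another. For $u_j$ in family $l$, put

$$c_j=l^{-\varepsilon},\qquad\kappa_j=\frac{\varepsilon c_j}{4l},\qquad r_{j+1}=\frac{\varepsilon r_j}{800l},\qquad r_0=1.$$

These data are admissible, because $\kappa_j\le c_j/l$, $\kappa_j\le l^{-\varepsilon}-(l+1)^{-\varepsilon}$ and $r_j\le200^{-j}$.

In family $l$ we have $\log(1/r_j)=O(l^{n/2}\log(l+1))$. For large $l$, this family therefore contributes to (16) at least a constant times

$$l^{\,n(1-\gamma)/2-2-\varepsilon}\log^{-\gamma}(l+1).$$

The exponent of $l$ exceeds $-1$, so (16) holds.

b) Take all $u_j$ equal, $c_j=2^{-j}$ and $\kappa_j=c_j/2$. Choose $r_0\le1$ and $r_{j+1}\le r_j/400$ so that $\chi(3r_j)\le2^{-j}r_j$ for all $j$. Every term of (16) is then at least $1/2$.

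c) Put $r_j=400^{-j}$ and $a_j=r_j/\chi(3r_j)$. Since $\int_{3r_{j+1}}^{3r_j}dt/\chi(t)\le1200a_{j+1}$, the series $\sum a_j$ diverges. The numbers

$$b_j=\max\{r_j,(a_0+\dots+a_j)^{-1}\}$$

decrease to zero, and $\sum a_jb_j=\infty$ by the Abel–Dini theorem. Take orthonormal vectors $u_j$ and $c_j=\kappa_j=b_j$.

d) Keep $r_j$ and $b_j$ from (c). Apply Proposition 9 with all $u_j$ equal, $c_j=r_j=2\kappa_j$ and $n_j=b_j/(27r_j\chi(3r_j))$, again discarding finitely many indices. We obtain a convex $f$ with $L$-Lipschitz gradient, so that $\|\nabla f\|^2\le2Lf$.

Let $\theta$ be continuous and nondecreasing on $[0,\infty)$, with $\theta(0)=0$ and $\theta(r_{j+1}^2/4)=b_j$. Put

$$\phi(s)=\int_0^s\frac{\theta(u)}{\sqrt u}\,du,\qquad\tilde f=\phi\circ f.$$

Where $f>0$, we have $\|\nabla\tilde f\|\le\sqrt{2L}\,\theta(f)$. Where $f(x)=0$, we have $0\le\tilde f(x+d)\le\phi(L\|d\|^2/2)=o(\|d\|)$. Hence $\tilde f$ is $C^1$. It is pseudoconvex, because $f$ is convex and $\phi'>0$ on $(0,\infty)$.

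For $k$ in phase $j$, we have $\phi'\ge b_j/r_j\ge1$ on $[f(x^{k+1}),f(x^k)]$. The same moves are thus gradient steps for $\tilde f$, with stepsizes at most $2$. They decrease $\tilde f$ by at least $b_jr_j/(3n_j)=\rho(3r_j)$, and property (iii) is preserved. We conclude by rescaling and choosing the trial stepsizes as before. ∎

## §7 Final Remarks

The test with $\rho(t)=t^3\log(1/t)$ near zero separates the settings considered here. For convex functions it guarantees full convergence in every finite dimension, but not weak convergence in infinite dimension. For pseudoconvex functions it already fails in the plane. The extension to pseudoconvexity observed in [4] therefore holds exactly as far as the integral condition.

Two questions remain open. For convex functions on $\mathbf R^n$ with $n\ge3$, we have located the critical exponent of the logarithm only within $[1-2/n,\ 1-1/(2n^2)]$. Also, Theorem 2 covers a constant trial stepsize, but Theorem 3 lets the trial stepsize vary in $[\delta,2\delta)$. We have not determined whether keeping it constant changes the thresholds.
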